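\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newcommand{\cco}{\overline{\textnormal{co}}\,}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\thetam}{\theta^{-}}
\newcommand{\ba}{\mathbf{\bar{a}}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Where Does Linear DQN Go? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To judge a reinforcement learning method, one must know where its iterates can end up. Gopalan and Thoppe answered this for \emph{linear DQN}, i.e., linear Q-learning with $\epsilon$-greedy exploration, idealized experience replay, and a target network, and for its SARSA analogue. They showed that almost every bounded run converges to a connected, internally chain transitive invariant set of a differential inclusion. We give a short, self-contained proof of this theorem. The main observation is that a difference quotient of the iterates is, up to a vanishing error, an average of the driving function over nearby points, and such averages are exactly what the inclusion is built from. The bias due to replay therefore needs no estimate. We use no two-timescale lemma and no convergence theorem for stochastic approximation. The same proof covers hard target updates, non-monotone stepsizes, and rank-deficient features.
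\end{abstract}

\section{Introduction}
\label{s:Introduction}
The Deep Q-Network (DQN) \cite{mnih2015human} combines Q-learning with function approximation, $\epsilon$-greedy exploration, experience replay, and a target network. Even with a linear approximator, the last three features complicate the analysis. Exploration makes the driving function $f$ discontinuous, while replay and the target network make each update depend on old parameters. The iterates obey
\begin{equation}
\label{e:SA}
    \theta_{n+1} = \theta_n + \alpha_n [f(\theta_n) + \rho_n + M_{n+1}],
\end{equation}
where $M_{n+1}$ is martingale noise and the bias $\rho_n$ can stay of order one if the greedy policy keeps switching.

In \emph{Does DQN Learn?} \cite{gopalan2022dqn}, Gopalan and Thoppe show that a single Differential Inclusion (DI), obtained by convexifying $f,$ nonetheless governs the bounded runs. This is their main theorem, and they use it to explain policy oscillation and convergence to poor policies. Their proof has four parts. It computes the DI from a partition of the parameter space and verifies that it is Marchaud. It invokes a two-timescale lemma \cite[Lemma~8.1]{borkar2022stochastic} for the target network. It splits $\alpha_n \rho_n$ into four terms, two of which need a telescoping argument, to show that the accumulated bias vanishes. Finally, it appeals to the proof of the convergence theorem for stochastic recursive inclusions in \cite[Chapter~5]{borkar2022stochastic}, adapted to allow for this bias.

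This raises two questions: (1) Must the accumulated bias vanish for the theorem to hold? (2) Is the general theory needed? We show that the answer to both is no. Replay evaluates $f$ at recent iterates, and these are close to the current one. Their $f$-values may be far from $f(\theta_n),$ but the DI already allows for all convex combinations of nearby $f$-values. So there is no reason to compare them with $f(\theta_n).$

\textbf{Key contributions}: The theorem and the DI are due to \cite{gopalan2022dqn}. What we add is the following.
\begin{enumerate}
    \item \emph{A short and complete proof}: One inequality handles the target network. One convexity argument then handles replay and the discontinuity together. Chain transitivity is proved, not quoted. The only outside results are the four textbook facts in Section~\ref{s:DI.Primer}.

    \item \emph{Fewer assumptions}: Theorem~\ref{thm:main} allows any feature matrix, and the target network's stepsizes need not decay. In particular, it covers a target network that is overwritten by the current iterate at each refresh.

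    \item \emph{An example where the bias persists}: The bias estimate in \cite{gopalan2022dqn} treats $(\alpha_n)$ as non-increasing, which the assumptions listed there do not require. Section~\ref{s:Illustration} shows that the estimate can fail without monotonicity. Our proof shows that the theorem holds regardless.
\end{enumerate}

\textbf{Related work}: The closest work is \cite{gopalan2022dqn}, and we know of no other proof of its main theorem. Chain transitivity of the limit sets of stochastic approximation goes back to Bena\"im and Hirsch \cite{benaim1996asymptotic, benaim1999dynamics}. Bena\"im, Hofbauer, and Sorin \cite{benaim2005stochastic} extended it to DIs, and their perturbed solutions already allow the drift to be evaluated at a nearby point. Our treatment of replay is in that spirit. Later works treat discontinuous drifts \cite{nguyen2023stochastic, borkar2023remarks} and hybrid systems \cite{goebel2026chain}.

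Two of our devices are classical. Identifying a limit of approximate solutions through its difference quotients comes from the theory of discontinuous differential equations \cite{filippov1988differential}; see also \cite{hajek1979discontinuous}. Building a chain by cutting a trajectory into pieces is the usual argument for limit sets; see \cite{benaim1999dynamics, benaim2005stochastic, borkar2022stochastic}. We claim neither. Our point is that they apply directly to linear DQN once its mean update is written as in Lemma~\ref{lem:mean}.

Within reinforcement learning, Ramaswamy and H\"ullermeier \cite{ramaswamy2020deep} study deep Q-learning with replay through occupation measures, and remark that a target network should not change its convergence properties. Lee \cite{lee2026target} studies periodic and soft target updates in linear Q-learning through switched linear systems. Boundedness of linear Q-learning under suitable softmax-type exploration is shown in \cite{meyn2023stability, liu2025linear}. These works address questions different from ours.

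\section{Preliminaries}
We first recall the algorithm of \cite{gopalan2022dqn}. We then define its limiting DI and list the standard facts we use.

\subsection{Linear Q-learning and SARSA with $\epsilon$-greedy Exploration}
\label{ss:algo}
Consider a Markov decision process with finite state and action spaces $\cS$ and $\cA,$ transition probabilities $\bP(s'|s,a),$ rewards $r(s,a,s'),$ and discount factor $\gamma \in [0,1).$ Each pair $(s,a)$ has a feature vector $\phi(s,a) \in \bR^d.$ Fix $\epsilon \in [0,1)$ and $\epsilon' \in [0,1].$ For $w \in \bR^d,$ the policy $\pi^\epsilon_w$ acts at state $s$ as follows. With probability $\epsilon$ it picks a uniformly random action. Otherwise it picks a maximizer of $a \mapsto \phi^\top(s,a) w,$ with ties resolved by a fixed order on $\cA.$ The policy $\pi^{\epsilon'}_w$ is defined likewise.
\begin{itemize}
    \item[$\cB_1.$] For every $w,$ the state chain under $\pi^\epsilon_w$ is ergodic. We write $d^\epsilon_w$ for its stationary distribution.
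\end{itemize}

Fix an integer $\ell \geq 0,$ a probability vector $\mu = (\mu_0, \ldots, \mu_\ell),$ and initial vectors $\thetam_0, \theta_0, \ldots, \theta_{-\ell} \in \bR^d.$ Let $(\zeta_n)$ be independent Bernoulli variables with common mean $\Delta \in (0,1].$ At step $n \geq 0,$ the algorithm uses fresh randomness to draw, in order,
\begin{equation}
\label{e:sampling}
    k \sim \mu, \quad s_n \sim d^\epsilon_{\theta_{n-k}}, \quad a_n \sim \pi^\epsilon_{\theta_{n-k}}(\cdot|s_n), \quad s_n' \sim \bP(\cdot|s_n,a_n), \quad a_n' \sim \pi^{\epsilon'}_{\thetam_n}(\cdot|s_n').
\end{equation}
It then forms the update direction
\begin{equation}
\label{e:U}
    U_n = \big[ r(s_n,a_n,s_n') + \gamma \phi^\top(s_n',a_n') \thetam_n - \phi^\top(s_n,a_n) \theta_n \big] \phi(s_n,a_n)
\end{equation}
and moves the iterate $\theta_n$ and the target parameter $\thetam_n$ to
\begin{equation}
\label{e:update}
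    \theta_{n+1} = \theta_n + \alpha_n U_n, \qquad \thetam_{n+1} = \thetam_n + \tau_n \zeta_{n+1} (\theta_n - \thetam_n).
\end{equation}
Taking $\epsilon' = 0$ gives Q-learning, and $\epsilon' = \epsilon$ gives SARSA(0). The stepsizes are deterministic and satisfy the following condition.
\begin{itemize}
    \item[$\cB_2'.$] $\alpha_n \geq 0,$ $\sum_n \alpha_n = \infty,$ $\sum_n \alpha_n^2 < \infty,$ $\tau_n \in [0,1],$ and $\alpha_n/\tau_n \to 0.$
\end{itemize}

Let $\cF_n$ be the $\sigma$-field generated by $\zeta_1, \ldots, \zeta_n$ and the samples drawn before step $n.$ The \emph{mean update} is $v_n := \bE[U_n | \cF_n].$ Each $U_n$ takes finitely many values, so integrability is not an issue. The \emph{driving function} $f(\theta)$ is the value of $\bE U_0$ when $\thetam_0 = \theta_0 = \cdots = \theta_{-\ell} = \theta.$ Thus, in \eqref{e:SA}, $\rho_n = v_n - f(\theta_n)$ and $M_{n+1} = U_n - v_n.$

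\subsection{Primer on Differential Inclusions}
\label{s:DI.Primer}
Write $B(\theta,\eta)$ for the open Euclidean ball and $\cco$ for the closed convex hull. The \emph{limiting DI} of \eqref{e:update}, as defined in \cite{gopalan2022dqn}, is the Krasovskii convexification
\begin{equation}
\label{e:DI}
    \dot{x}(t) \in h(x(t)), \qquad h(\theta) := \bigcap_{\eta > 0} \cco f(B(\theta,\eta)).
\end{equation}
A \emph{solution} is an absolutely continuous function satisfying \eqref{e:DI} at almost every $t.$ A set $\Gamma$ is \emph{invariant} if each $p \in \Gamma$ equals $x(0)$ for some solution $x: \bR \to \Gamma.$ A compact invariant set $\Gamma$ is \emph{internally chain transitive} if, for all $p, q \in \Gamma$ and $\nu, T > 0,$ there are points $p = p_0, p_1, \ldots, p_N = q$ of $\Gamma,$ with $N \geq 1,$ such that, for each $i < N,$ some solution started at $p_i$ lies in $B(p_{i+1},\nu)$ at some time $t \geq T.$

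We use the following textbook facts.
\begin{itemize}
    \item[(F1)] If $(D_n)$ is a square-integrable martingale-difference sequence in $\bR^d$ for a filtration $(\cG_n),$ then $\sum_n D_n$ converges almost surely (a.s.) on the event $\{\sum_n \bE[\|D_{n+1}\|^2 | \cG_n] < \infty\}$ \cite[Proposition~VII-2-3]{neveu1975discrete}.
    \item[(F2)] (Arzel\`a--Ascoli) A uniformly bounded sequence of $C$-Lipschitz functions $\bR \to \bR^d$ has a subsequence that converges uniformly on bounded intervals.
    \item[(F3)] A Lipschitz function $\bR \to \bR^d$ is absolutely continuous and differentiable almost everywhere.
    \item[(F4)] A decreasing intersection of nonempty compact connected subsets of $\bR^d$ is nonempty, compact, and connected.
\end{itemize}

\section{Key contributions: A direct argument \& its application to linear Q-learning/SARSA}
\label{s:Main}
We outline the argument and then state the result of each step. All proofs are in Section~\ref{s:Proofs}.

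\subsection{Our Approach}
The argument has three steps, of which only the first involves randomness.
\begin{enumerate}
    \item \emph{Fix a sample path}: Discard a null set so that the noise in each of the two recursions in \eqref{e:update}, weighted by $\alpha_n,$ forms a convergent series.
    \item \emph{Write the mean update as an average}: Show that $v_n$ is asymptotically a convex combination of the values of $f$ at the last $\ell + 1$ iterates.
    \item \emph{Take difference quotients}: Deduce from the definition of $h$ that limits of the interpolated iterates solve \eqref{e:DI}. These solutions give both invariance and the required chains.
\end{enumerate}

\subsection{Analysis of Linear Q-learning/SARSA}

\subsubsection{Analysis Step 1 (fixing a sample path)}
Call a sample path \emph{good} if $\|\theta_n\|,$ $\|\thetam_n\|,$ and $\|U_n\|$ are all bounded by some $C \in (0,\infty),$ which may depend on the path, and if the two series
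\begin{equation}
\label{e:series}
    \sum_{n} \alpha_n (U_n - v_n) \qquad \text{and} \qquad \sum_{n} \alpha_n (\zeta_{n+1} - \Delta)
\end{equation}
converge. Assumptions $\cB_1$ and $\cB_2'$ are in force in the three lemmas below.

\begin{lemma}
\label{lem:good}
Almost every sample path with $\sup_n \|\theta_n\| < \infty$ is good.
\end{lemma}

\subsubsection{Analysis Step 2 (the mean update as an average)}

\begin{lemma}
\label{lem:mean}
On a good path, $\theta_n - \thetam_n \to 0$ and $v_n - \sum_{k=0}^{\ell} \mu_k f(\theta_{n-k}) \to 0.$
\end{lemma}

\subsubsection{Analysis Step 3 (from the iterates to the DI)}
Let $t_n := \sum_{j=0}^{n-1} \alpha_j,$ so that $t_n \to \infty$ and $t_{n+1} - t_n \to 0.$ Let $X: \bR \to \bR^d$ interpolate the values $X(t_n) = \theta_n$ linearly, with $X(t) = \theta_0$ for $t < 0.$ This is well defined because $\alpha_n = 0$ implies $\theta_{n+1} = \theta_n.$ A \emph{limit curve} is a function $x: \bR \to \bR^d$ such that $X(\sigma_i + \cdot) \to x,$ uniformly on bounded intervals, for some times $\sigma_i \to \infty.$ On a good path, $X$ is bounded and $C$-Lipschitz. Hence, by (F2),
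\begin{equation}
\label{e:AA}
    \text{every sequence of times tending to $\infty$ has a subsequence that yields a limit curve.}
\end{equation}

\begin{lemma}
\label{lem:solution}
On a good path, every limit curve is a solution of \eqref{e:DI}.
\end{lemma}

\begin{theorem}[\textbf{Main Result}]
\label{thm:main}
Assume $\cB_1$ and $\cB_2',$ and let $\Gamma$ be the set of limit points of the iterates $(\theta_n)$ in \eqref{e:update}. Almost surely on $\{\sup_n \|\theta_n\| < \infty\},$ the distance from $\theta_n$ to $\Gamma$ tends to $0,$ and $\Gamma$ is a nonempty, compact, connected, internally chain transitive invariant set of the limiting DI \eqref{e:DI}.
\end{theorem}

\begin{remark}
The main theorem of \cite{gopalan2022dqn} draws this conclusion under $\cB_1,$ $\cB_2',$ and the further conditions that $\alpha_n \leq 1,$ $\sum_n \tau_n = \infty,$ $\sum_n \tau_n^2 < \infty,$ and the feature matrix has full column rank. It is therefore contained in Theorem~\ref{thm:main}. Square summability of $(\tau_n)$ rules out the hard update $\tau_n \equiv 1,$ which $\cB_2'$ permits.
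\end{remark}

\section{Proofs}
\label{s:Proofs}
Section~\ref{ss:proof.main} derives Theorem~\ref{thm:main} from the lemmas, and Section~\ref{ss:proof.lemmas} proves them.

\subsection{Proof of the Main Result (Theorem~\ref{thm:main})}
\label{ss:proof.main}

\noindent \emph{\textbf{Proof of Theorem~\ref{thm:main}}}.
By Lemma~\ref{lem:good}, we may fix a good path. A bounded sequence approaches its set of limit points, so $\theta_n$ approaches $\Gamma.$ Since $\|X(t) - \theta_n\| \leq C \alpha_n \to 0$ for $t \in [t_n, t_{n+1}],$ we have $\Gamma = \bigcap_{\sigma \geq 0} \overline{X([\sigma,\infty))}.$ By (F4), $\Gamma$ is nonempty, compact, and connected.

Every limit curve takes its values in $\Gamma$ and, by Lemma~\ref{lem:solution}, solves \eqref{e:DI}. Given $p \in \Gamma,$ apply \eqref{e:AA} to times along which $X$ tends to $p.$ This gives a limit curve $x_0$ with $x_0(0) = p.$ Hence $\Gamma$ is invariant.

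Now also fix $q \in \Gamma$ and $\nu, T > 0.$ Say that a limit curve $x$ \emph{shadows} the time $\sigma$ if
\[
    \|X(\sigma + t) - x(t)\| < \nu/2 \qquad \text{for all } t \in [0,2T].
\]
By \eqref{e:AA}, no sequence of unshadowed times can tend to $\infty.$ So every time beyond some $\sigma_*$ is shadowed by a limit curve. Being a limit curve, $x_0$ shadows some $\sigma > \sigma_*.$ Pick $\sigma' \geq \sigma + T$ with $\|X(\sigma') - q\| < \nu/2,$ and write $\sigma' - \sigma = NL$ with an integer $N \geq 1$ and $L \in [T,2T].$ For $0 < i < N,$ let $x_i$ be a limit curve that shadows $\sigma + iL.$ Put $p_i := x_i(0) \in \Gamma$ for $0 \leq i < N,$ and $p_N := q.$ Then $p_0 = p$ and, for each $i < N,$ both $x_i(L)$ and $p_{i+1}$ are at distance less than $\nu/2$ from $X(\sigma + (i+1)L).$ Thus $x_i(L) \in B(p_{i+1},\nu),$ and $\Gamma$ is internally chain transitive. \hfill $\blacksquare$

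\subsection{Proofs of Technical Results (Lemmas~\ref{lem:good}, \ref{lem:mean}, and \ref{lem:solution})}
\label{ss:proof.lemmas}

\noindent \emph{\textbf{Proof of Lemma~\ref{lem:good}}}.
Since $\thetam_{n+1}$ is a convex combination of $\thetam_n$ and $\theta_n,$ the sequence $(\thetam_n)$ is bounded whenever $(\theta_n)$ is. By \eqref{e:U}, $\|U_n\| \leq R_n := K(1 + \|\theta_n\| + \|\thetam_n\|)$ for a constant $K.$ As $R_n$ is $\cF_n$-measurable, $\bE[\|U_n - v_n\|^2 | \cF_n] \leq R_n^2.$ When $(\theta_n)$ is bounded, so is $(R_n),$ and then $\sum_n \alpha_n^2 R_n^2 < \infty.$ Thus (F1) applies to the first series in \eqref{e:series}. It also applies to the second, whose terms are independent, centered, and bounded by $\alpha_n.$ \hfill $\blacksquare$

\vspace{1ex}

\noindent \emph{\textbf{Proof of Lemma~\ref{lem:mean}}}.
Let $e_n := \|\theta_n - \thetam_n\| \leq 2C.$ Subtracting the two recursions in \eqref{e:update} gives $e_{n+1} \leq (1 - \tau_n \zeta_{n+1}) e_n + C \alpha_n.$ Hence, for $m < n,$
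\begin{equation}
\label{e:target}
    e_n \leq 2C \exp\bigg( - \sum_{j=m}^{n-1} \tau_j \zeta_{j+1} \bigg) + C (t_n - t_m).
\end{equation}
Fix $u > 0$ and choose $m = m(n) \to \infty$ with $t_n - t_m \to u.$ Since the second series in \eqref{e:series} converges, $\sum_{j=m}^{n-1} \alpha_j \zeta_{j+1} \to \Delta u > 0.$ As $\alpha_j/\tau_j \to 0,$ the sum in \eqref{e:target} then tends to $\infty.$ So $\limsup_n e_n \leq Cu$ for every $u > 0,$ i.e., $e_n \to 0.$

Next, the mean of $\phi^\top(s',a') z$ over $a' \sim \pi^{\epsilon'}_z(\cdot|s')$ is
\[
    V_z(s') := (1 - \epsilon') \max_{a'} \phi^\top(s',a') z + \frac{\epsilon'}{|\cA|} \sum_{a'} \phi^\top(s',a') z,
\]
which is $K_\phi$-Lipschitz in $z,$ where $K_\phi := \max_{s,a} \|\phi(s,a)\|.$ Let
\[
    g(w;y,z) := \sum_{s,a,s'} d^\epsilon_w(s)\, \pi^\epsilon_w(a|s)\, \bP(s'|s,a) \big[ r(s,a,s') + \gamma V_z(s') - \phi^\top(s,a) y \big] \phi(s,a).
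\]
By \eqref{e:sampling} and \eqref{e:U}, $v_n = \sum_k \mu_k\, g(\theta_{n-k}; \theta_n, \thetam_n)$ and $f(w) = g(w;w,w).$ The probability weights in $g$ depend only on $w,$ so
\begin{equation}
\label{e:Lipschitz}
    \|g(w;y,z) - f(w)\| \leq K_\phi^2 \big( \|y - w\| + \|z - w\| \big).
\end{equation}
For $(w,y,z) = (\theta_{n-k}, \theta_n, \thetam_n)$ with $0 \leq k \leq \ell,$ the right side tends to $0,$ because $e_n \to 0$ and $\|\theta_n - \theta_{n-k}\| \leq C(t_n - t_{n-\ell}) \to 0.$ Averaging over $k$ completes the proof. \hfill $\blacksquare$

\vspace{1ex}

\noindent \emph{\textbf{Proof of Lemma~\ref{lem:solution}}}.
Let $x = \lim_i X(\sigma_i + \cdot)$ be a limit curve. It is $C$-Lipschitz, so by (F3) it suffices to show that $\dot{x}(t) \in h(x(t))$ whenever $\dot{x}(t)$ exists. Fix such a $t,$ let $\eta > 0$ and $0 < u < \eta/C,$ and put $H := \cco f(B(x(t),\eta)).$

Choose indices $m = m(i)$ and $n = n(i)$ with $t_m - \sigma_i \to t$ and $t_n - \sigma_i \to t + u$ as $i \to \infty.$ Then $\theta_m \to x(t),$ $\theta_n \to x(t+u),$ and $t_n - t_m \to u.$ We have $\theta_n - \theta_m = \sum_{j=m}^{n-1} \alpha_j U_j.$ Convergence of the first series in \eqref{e:series} and Lemma~\ref{lem:mean} therefore give
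\[
    \frac{\theta_n - \theta_m}{t_n - t_m} = \sum_{j=m}^{n-1} \sum_{k=0}^{\ell} \frac{\alpha_j \mu_k}{t_n - t_m}\, f(\theta_{j-k}) + o(1).
\]
The weights on the right are nonnegative and sum to one. Each $\theta_{j-k}$ that appears is within $C(t_n - t_{m-\ell})$ of $\theta_m,$ and this bound tends to $Cu < \eta.$ So, for large $i,$ all these points lie in $B(x(t),\eta)$ and the double sum lies in $H.$ Since $H$ is closed,
\[
    \frac{x(t+u) - x(t)}{u} \in H.
\]
Letting $u \downarrow 0$ gives $\dot{x}(t) \in H.$ As $\eta$ was arbitrary, $\dot{x}(t) \in h(x(t)).$ \hfill $\blacksquare$

\vspace{1ex}

This completes the proof of Theorem~\ref{thm:main}. Nothing below is needed for it.

\begin{remark}
In their examples, Gopalan and Thoppe work with the polytope $\hat{h}(\theta)$ spanned by the vectors $b_\ba - A_\ba \theta.$ Here $\ba$ ranges over the deterministic policies that are greedy for $\theta,$ ties allowed, and $b_\ba - A_\ba \theta$ is the mean update at $\theta$ when both sampling policies are randomizations of $\ba.$ Theorem~\ref{thm:main} also holds for $\hat{h}.$ Indeed, for $w$ near $\theta,$ the greedy policy $\ba$ of $w$ is also greedy for $\theta,$ so $g(w;\theta,\theta) = b_\ba - A_\ba \theta.$ By \eqref{e:Lipschitz}, $\cco f(B(\theta,\eta))$ then lies within $2K_\phi^2 \eta$ of $\hat{h}(\theta)$ for small $\eta.$ Hence $h(\theta) \subseteq \hat{h}(\theta),$ and every solution for $h$ is one for $\hat{h}.$
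\end{remark}

\section{Illustration: A Bias That Does Not Average Out}
\label{s:Illustration}
The central estimate in \cite{gopalan2022dqn} is that $\sum_{j=m}^{n-1} \alpha_j \rho_j \to 0$ when $m \to \infty$ and $t_n - t_m$ stays bounded. We show that this can fail under the assumptions listed there if $(\alpha_n)$ is not monotone.

Take one state and two actions, with scalar features $+1$ and $-1$ and reward $-1$ for both. Let $\gamma = \epsilon = \epsilon' = 0,$ $\ell = 1,$ $\mu = (0,1),$ and $\tau_n = (n+1)^{-2/3}.$ As long as the iterates avoid $0,$
\[
    U_n = v_n = -\sgn \theta_{n-1} - \theta_n, \qquad f(\theta_n) = -\sgn \theta_n - \theta_n, \qquad \rho_n = \sgn \theta_n - \sgn \theta_{n-1}.
\]
We prescribe the trajectory $\theta_n = z_n/(n+10),$ $n \geq -1,$ with $z_n$ as in the table below, and realize it by setting $\alpha_n := (\theta_{n+1} - \theta_n)/U_n.$
\[
\begin{array}{l|rrrr}
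    n \bmod 4 & 0 & 1 & 2 & 3 \\ \hline
    z_n & 1 & 3 & -1 & -2 \\
    \text{common sign of } U_n \text{ and } \theta_{n+1} - \theta_n & + & - & - & + \\
    \lim n \alpha_n & 2 & 4 & 1 & 3 \\
    \rho_n & 2 & 0 & -2 & 0
\end{array}
\]
Since $|\theta_{n+1} - \theta_n| \leq 0.4$ and $|U_n| \geq 0.7,$ we have $0 < \alpha_n < 1.$ Also, $\alpha_n$ is of order $1/n,$ so all the assumptions listed in \cite{gopalan2022dqn} hold. Four consecutive steps near $n$ contribute $(10 + o(1))/n$ to $\sum_j \alpha_j$ and $(2 + o(1))/n$ to $\sum_j \alpha_j \rho_j.$ Therefore,
\[
    \sum_{j=m}^{n-1} \alpha_j \rho_j \to \frac{T}{5} \qquad \text{whenever } m \to \infty \text{ and } t_n - t_m \to T > 0.
\]
Even so, $\theta_n \to 0$ and $0 \in h(0) = [-1,1],$ in agreement with Theorem~\ref{thm:main}. Here replay changes the weights given to the two one-sided values of $f$ at $0,$ and the DI admits every choice of weights.

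\section{Discussion and Future Directions}
The proof explains why the limiting DI does not depend on $\ell,$ $\mu,$ $\Delta,$ or $(\tau_n).$ The target parameter catches up with the iterate and enters the mean update continuously. Replay only forms convex combinations that the DI already contains. Linearity of the approximator is used in just two places: the bound on $U_n$ in Lemma~\ref{lem:good} and the continuity estimate \eqref{e:Lipschitz}.

Two limitations of \cite{gopalan2022dqn} remain. The theorem describes bounded runs but does not say when a run is bounded. Also, the replay in \eqref{e:sampling} draws from stationary distributions. A buffer of transitions from a single trajectory would introduce Markov noise whose kernel jumps with the greedy policy, and our argument does not cover that case.

\end{document}
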